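\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\BP}{\mathbb{P}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\CB}{\mathcal{B}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\CD}{\mathcal{D}}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newtheorem{assumption}{A\!\!}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Sharp Sample Sizes of Confidence Bands for Band-Limited Functions and the H\"ormander--Bernhardsson Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The paper determines how many noisy observations at uniformly random inputs are needed to enclose a bounded, band-limited function in a simultaneous confidence band of width $w$. If the domain consists of $N$ Nyquist intervals, then, off a vanishing boundary layer, the answer is $(1+o(1))N\ln N/J(w)$. Here $J(w)$ is the value of an extremal problem for entire functions, whose cost is the squared Hellinger distance between shifts of the symmetric noise law. For narrow bands this problem becomes point evaluation in the $\mathcal L^p$ Paley-Wiener space, and every $0<p\le2$ occurs. Uniform noise leads to the H\"ormander--Bernhardsson constant $0.5409\ldots$ The lower bound is proved first, then bands attaining it are constructed. One of them is valid for all symmetric noises and all sample sizes, and is optimal for every log-concave noise and every fixed $w$. Finally, the boundary layer is shown to be unavoidable.
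\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{confidence} band for a regression function should be both reliable and narrow. Cs\'aji and Horv\'ath \cite{CH22} built bands for bounded, band-limited functions whose \emph{reliability} is guaranteed for finite samples and symmetric noises. Their construction was later tightened \cite{CH23,CH25}, and a version of it was proved to be strongly uniformly consistent \cite{CH26}. Uniform error bounds for kernel regression under several non-Gaussian noise classes are also available \cite{TML26}. These works analyze particular methods, which leaves open how \emph{narrow} a band can be.

Exact constants for estimation in the supremum norm are known under Gaussian noise, for H\"older classes \cite{K93,D94} and for analytic functions \cite{GLT96}. Donoho \cite{D94} traced the H\"older constant to an $\mathcal L^2$ extremal problem. At a single point, the probability of a large error is governed by the error exponents of tests \cite{K96,PS98}.

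Noises with an \emph{irregular} density, such as the uniform model of quantization errors, allow faster rates. This is known in nonparametric regression \cite{MR13,JMR14} and in consistent reconstruction \cite{TV94,PW16}. We are not aware of exact constants for simultaneous bands under such noises.

In this paper, we find the limit of all possible improvements of the noisy construction of \cite{CH22}. Let the frequencies be limited to $[-\eta,\eta]$, let the inputs be uniform on $[0,1]$, and put $N\doteq\eta/\pi$. Let $H(t)$ be the squared Hellinger distance between the noise law and its shift by $t$. We show that, as $N\to\infty$, a band of width $w$ first becomes possible at
\begin{equation}\label{eq:main}
n^*\doteq\frac{N\ln N}{J(w)},\qquad J(w)\doteq\inf_g\int_\RR H(g(x))\,\mathrm dx,
\end{equation}
observations. The infimum is over real entire functions of exponential type at most $\pi$ with $|g(0)|\ge w$ and $|g|\le2$ on $\RR$. The width is measured at distance at least $(\ln N)^4/N$ from the endpoints. For uniform noise on $[-1,1]$, for example,
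$$
n^*=1.081857\ldots\times N\ln N/w,
$$
where the factor is twice the constant that H\"ormander and Bernhardsson met in their work on Bohr's inequality \cite{HB93}.

First, we prove that $(1-\gamma)n^*$ observations are too few, even if the noise law is known (Theorem \ref{th:lower}), and that $(1+\gamma)n^*$ are then enough (Theorem \ref{th:known}). For narrow bands and bounded noises whose density jumps at the bounds, the convex programs of \cite{CH22} reach $n^*$ if they are given the right intervals (Theorem \ref{th:bounded}). Next, we construct a single distribution-free band that reaches $n^*$ for all log-concave noises and all fixed $w$ (Theorem \ref{th:free}). Last, we show that including the endpoints \emph{multiplies} the order of the sample size by $\ln(1/\alpha)$, where $\alpha$ is the risk (Theorem \ref{th:edge}).

\section{Band-Limited Functions and Hellinger Distances}

\subsection{Point Evaluation in Paley-Wiener Spaces}
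Let $\CB$ be the space of entire functions of exponential type at most $\pi$ that are real and bounded on $\RR$. Norms are taken over $\RR$. We use three classical facts about $g\in\CB$ \cite{B54}. First, $\|g'\|_\infty\le\pi\|g\|_\infty$. Second, $\ln|g(z)|-\pi|\im z|$ is at most the Poisson integral of $\ln|g|$. Third, the square-integrable members of $\CB$ form the Paley-Wiener space, on which $\|g\|_\infty\le\|g\|_2$.

For $p>0$, the \emph{point evaluation constant} $\CC_p$ is the smallest number such that
$$
|g(0)|^p\le\CC_p\int_\RR|g(x)|^p\,\mathrm dx\qquad\text{for all }g\in\CB .
$$
We have $\CC_2=1$ and $\CC_1=0.54092882\ldots$ \cite{HB93}. See \cite{BCOS24} for general $p$, and \cite{BORS25,L26} for recent descriptions of the case $p=1$.

\subsection{Hellinger Distances and Tests}
The \emph{affinity} of densities $P,Q$ is $\int\sqrt{PQ}$, and their squared \emph{Hellinger distance} is one minus the affinity. For a noise density $\varphi$, let
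$$
H(t)\doteq\frac12\int_\RR\big(\sqrt{\varphi(u)}-\sqrt{\varphi(u-t)}\big)^2\,\mathrm du .
$$
This function is even, continuous and positive for $t\ne0$, and $\sqrt H$ is subadditive. In particular, $H(2t)\le4H(t)$.

We will apply the following theorem of Le Cam and Birg\'e \cite[Sec.~16.4]{LC86}, \cite{B06}. If two convex sets of densities are at Hellinger distance at least $s$, then there is a test between them, based on $n$ i.i.d.\ observations, whose error probabilities are uniformly at most $e^{-ns^2}$. Hellinger balls are convex.

\section{Narrow Confidence Bands}

\subsection{Objectives and Width}
We multiply the inputs by $N$. The function class of \cite{CH22} then becomes
$$
\CF\doteq\Big\{f\in\CB:\ |f|\le1\text{ on }[0,N],\ \int_{\RR\setminus[0,N]}\!\!f^2\le\delta_0N\Big\},
$$
where $\delta_0>0$ is fixed. Note that $\|f\|_\infty^2\le(1+\delta_0)N$ on $\CF$. We write
$$
L\doteq\ln N,\qquad\rho\doteq n/N,\qquad\CD_s\doteq[\,sL^4,\,N-sL^4\,].
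$$

A \emph{band} assigns to each $x\in[0,N]$ an interval computed from the data, possibly with randomization. It \emph{covers} $f$ if each of these intervals contains $f(x)$. Its \emph{reliability} is the infimum over $f_*\in\CF$ of the probability of covering the true function $f_*$. Its \emph{width} is the supremum of the interval lengths over $\CD_1$. The \emph{envelope} of a set of functions is the band between their pointwise infimum and supremum; it is empty, with width zero, if the set is empty.

Our aim is to find the least $n$ for which a reliable band can have width $w$. The letters $c,C$ denote positive constants, independent of $N$, that may change from line to line.

\subsection{Main Assumptions}
\setcounter{assumption}{-1}
\begin{assumption}\label{A0}
We observe $y_k=f_*(x_k)+\varepsilon_k$, $k=1,\dots,n$, where $f_*\in\CF$ and the inputs are i.i.d.\ uniform on $[0,N]$.
\end{assumption}
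\begin{assumption}\label{A1}
The noises are i.i.d., independent of the inputs, and have an even density $\varphi$ that does not depend on $N$.
\end{assumption}
\begin{assumption}\label{A2}
There are $C_0,p_0>0$ such that $H(\lambda t)\le C_0\lambda^{p_0}H(t)$ for all $\lambda\in[0,1]$ and $|t|\le4$.
\end{assumption}
\begin{assumption}\label{A3}
We let $N\to\infty$, and the target width $w=w_N$ satisfies $N^{-C_1}\le w\le\bar w$ for some constants $C_1$ and $\bar w<2$.
\end{assumption}

Assumption A\ref{A0} is the model of \cite{CH22}. It is enough to check A\ref{A2} for small $t$. It holds if $H$ is regularly varying at zero with a positive index, by Potter's bounds. It also holds, with $p_0=1$, for every log-concave $\varphi$: then $1-H=\sqrt\varphi*\sqrt\varphi$ is log-concave, so $-\ln(1-H)$ is convex. Assumption A\ref{A3} allows both fixed and polynomially small widths. Width $2$ needs no data.

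\subsection{The Extremal Problem}
The first lemma gives the size of $J(w)$ and provides rapidly decaying, almost optimal functions.

\begin{lemma}\label{le:J}
Assume A\ref{A1}--A\ref{A3}. Every subsequence of the values of $N$ has a further subsequence along which $w\to w_0$, $H(wt)/H(w)\to G(t)$ locally uniformly, and $J(w)/H(w)\to J_0\in(0,\infty)$, where
$$
J_0\doteq\inf\Big\{\int G(u):u\in\CB,\ |u(0)|\ge1,\ w_0\|u\|_\infty\le2\Big\}.
$$
For each $\gamma>0$ and integer $\nu>1/p_0$, there is $v\in\CB$ with
\begin{equation}\label{eq:v}
v(0)>1,\quad w_0\|v\|_\infty<2,\quad|v(x)|\le C(1+|x|)^{-\nu},
\end{equation}
and $\int H(wv)\le(1+\gamma)J(w)$ eventually along that subsequence.
\end{lemma}

\begin{proof}
Let $H_w(t)\doteq H(wt)/H(w)$. The functions $\sqrt{H_w}$ are subadditive and $H_w(t)\le C_0|t|^{p_0}$ on $[-1,1]$. They are therefore equicontinuous, which gives the limit $G$. Moreover, $G(\lambda t)\le4C_0G(t)$ if $|\lambda|\le2$ and $w_0|t|\le2$.

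The function $\chi(x)\doteq(\sin(\pi x/\nu)/(\pi x/\nu))^\nu$ shows that $J_0<\infty$. Take an admissible $u$ with $\int G(u)<\infty$. As $w_0<2$, there are $\lambda$ arbitrarily close to $1$ with $\lambda\|u\|_\infty>1$ and $w_0\lambda\|u\|_\infty<2$. After a translation and a sign change, $\lambda u(0)>1$. Then
$$
v(x)\doteq\lambda\,u((1-\delta)x)\,\chi(\delta x)
$$
is in $\CB$ and satisfies \eqref{eq:v}. By dominated convergence, $\int G(v)\to\int G(u)$ as first $\delta\downarrow0$ and then $\lambda\to1$. For a fixed $v$, the function $wv$ is eventually admissible in \eqref{eq:main}, and $\int H_w(v)\to\int G(v)$. Hence $\limsup J(w)/H(w)\le J_0$.

Conversely, let $g$ be almost optimal in \eqref{eq:main} and put $M\doteq\|g\|_\infty\in[w,2]$. The derivative bound gives an interval of length $c$ on which $|g|\ge M/2$. By A\ref{A2}, this interval alone yields
\begin{equation}\label{eq:peak}
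\int H(g)\ge cH(M)\ge c\,(M/w)^{p_0}H(w).
\end{equation}
Thus $J(w)\ge cH(w)$ and $M=O(w)$. So the functions $g/w$ form a normal family, and their limits are admissible for $J_0$. Fatou's lemma gives $\liminf J(w)/H(w)\ge J_0$. The last claim follows by starting from an almost optimal $u$.
\end{proof}

If $w_0=0$ and $G(t)=|t|^p$, then $J_0=1/\CC_p$. Hence, we have

\begin{corollary}\label{co:p}
If $H$ is regularly varying at zero with index $p>0$, then $J(w)\sim H(w)/\CC_p$ as $w\to0$.
\end{corollary}

\subsection{From Windows to Points}
Members of $\CF$ can be large outside $[0,N]$. The next lemma shows that this is hardly felt away from the endpoints.

\begin{lemma}\label{le:local}
Assume A\ref{A3}, let $N$ be large, and let $g\in\CB$ satisfy $\|g\|_\infty\le N$.

(i) If $M\ge w$ and $|g|\le M$ on $[x-L^2,x+L^2]$, then
$$
|g(z)|\le Me^{(\pi+C/L)|\im z|}\quad\text{for }|z-x|\le L^2/2 .
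$$
In particular, $|g'|\le CM$ on $[x-L,x+L]$.

(ii) If $|g(x_0)|\ge w$, there is $x$ with $|x-x_0|\le CL^3$ such that $|g(x)|\ge|g(x_0)|$ and $|g|\le2|g(x)|$ on $[x-L^2,x+L^2]$.
\end{lemma}

\begin{proof}
The harmonic measure of $\RR\setminus[x-L^2,x+L^2]$ at $z$ is at most $C|\im z|/L^2$, and $\ln(N/M)\le CL$. The Poisson bound and Cauchy's estimate give (i). For (ii), start from $x_0$ and, as long as possible, move by at most $L^2$ to a point where $|g|$ is more than twice as large. There are at most $\log_2(N/w)\le CL$ moves.
\end{proof}

For an integer $R$, the \emph{windows} are the intervals $W_j\doteq[j-R,j+R]$, where $j$ runs over the integers in $\CD_{1/2}$.

\begin{lemma}\label{le:window}
Assume A\ref{A1}--A\ref{A3}. For each $\gamma>0$ there is $R$ such that the following holds for large $N$. If $g\in\CB$, $\|g\|_\infty\le N$, $|g|\le2$ on $\CD_{1/2}$, and
$$
\int_{W_j}H(g)\le(1-\gamma)J(w)\quad\text{for every window},
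$$
then $|g|<w$ on $\CD_1$.
\end{lemma}

\begin{proof}
Otherwise, there are counterexamples with $R\to\infty$ and $R\le L$. Pass to a subsequence as in Lemma \ref{le:J}. Apply Lemma \ref{le:local}(ii) to a point of $\CD_1$ where $|g|\ge w$. Let $x$ be the resulting point, $M\doteq|g(x)|\in[w,2]$, and $j$ the integer nearest to $x$. By Lemma \ref{le:local}(i), $|g|\ge M/2$ on an interval of length $c$ around $x$, so \eqref{eq:peak} holds for the integral over $W_j$. Hence $M=O(w)$. By Lemma \ref{le:local}(i) and Montel's theorem, a subsequence of $g(x+\cdot)/w$ converges to a function admissible for $J_0$. Fatou's lemma gives $J_0\le(1-\gamma)J_0$, a contradiction.
\end{proof}

\section{Confidence Bands: The Lower Bound}
Following the scheme of \cite{K93}, we hide many bumps with random signs in the regression function. A narrow band has to reveal all the signs. No Gaussian approximation is available here, so we first need the exact exponent of the probability of missing one sign.

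\subsection{Testing One Bump}
The symmetry of the noise makes this exponent a Hellinger integral. The proof is a form of the tilting argument of \cite{SGB67}.

\begin{lemma}\label{le:test}
Let $W$ be a bounded interval, $\varphi$ an even density and $g$ a measurable function. Let $P_\pm$ be the laws of the Poisson processes on $W\times\RR$ with intensities $\mu_\pm(x,y)\doteq\rho'\varphi(y\mp g(x)/2)$, and let $A\doteq\rho'\int_WH(g)$. The average error probability of any test between $P_+$ and $P_-$ is at least $\frac12\exp(-A-\sqrt{2A})$.
\end{lemma}

\begin{proof}
The least average error is $\frac12\int\min(P_+,P_-)$. Let $P_0$ be the Poisson law with intensity $\mu_0\doteq\sqrt{\mu_+\mu_-}$. The total mass of $\mu_0$ is that of $\mu_\pm$ minus $A$, so $\sqrt{P_+P_-}=e^{-A}P_0$. Therefore,
$$
\int\min(P_+,P_-)=e^{-A}\,\BE_0\big[e^{-|\Lambda|/2}\big],
$$
where $\Lambda$ is the sum of $\psi\doteq\ln(\mu_+/\mu_-)$ over the points. On $\{\mu_0>0\}$,
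$$
\mu_0\psi^2\le16\mu_0\sinh^2(\psi/4)=4(\sqrt{\mu_+}-\sqrt{\mu_-})^2 .
$$
Since $\mu_0$ is even and $\psi$ is odd in $y$, we get $\BE_0[\Lambda]=0$ and $\BE_0[\Lambda^2]=\int\mu_0\psi^2\le8A$. Jensen's inequality completes the proof.
\end{proof}

\subsection{Testing Many Bumps}
\begin{theorem}\label{th:lower}
Assume A\ref{A0}--A\ref{A3} and $n\le(1-\gamma)n^*$ for a fixed $\gamma\in(0,1)$. For any bands, even ones that depend on $\varphi$,
$$
\inf_{f_*\in\CF}\BP\big(\text{the band covers $f_*$ and has width}\le w\big)\to0 .
$$
Thus a band with reliability $1-\alpha$ is, for some $f_*\in\CF$, wider than $w$ with probability at least $1-\alpha-o(1)$.
\end{theorem}

\begin{proof}
We may take $n=\lfloor(1-\gamma)n^*\rfloor$, and it suffices to argue along a subsequence as in Lemma \ref{le:J}. Put $\ell\doteq N^{\gamma/8}$, and fix $\nu\ge2$ with $\nu p_0\gamma\ge16$. Choose $v$ satisfying \eqref{eq:v} and $\int H(wv)\le(1+\gamma/4)J(w)$. Place $K\ge cN/\ell$ disjoint blocks of length $\ell$ in $[N/3,2N/3]$, with centers $t_i$. For independent uniform signs $\xi_i$, let
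$$
f_\xi(x)\doteq\frac w2\sum_{i=1}^K\xi_i\,v(x-t_i).
$$
Let $\tilde f_\xi$ be the same sum with each term set to zero outside its own block. Then $\|f_\xi-\tilde f_\xi\|_\infty\le Cw\ell^{-\nu}$. By \eqref{eq:v}, for large $N$ we have $|f_\xi|\le1$, and the energy of $f_\xi$ outside $[0,N]$ is $o(1)$. So $f_\xi\in\CF$. Also, $\xi_if_\xi(t_i)>w/2$ for all $i$. Hence, if a band of width at most $w$ covers $f_\xi$, the signs of its midpoints at $t_1,\dots,t_K$ equal $\xi$.

It remains to show that $\xi$ cannot be recovered. By A\ref{A2}, the squared Hellinger distance between the laws of the sample under $f_\xi$ and $\tilde f_\xi$ is at most $CnH(w)\ell^{-\nu p_0}=O(L/N)$. We may thus assume that the data come from $\tilde f_\xi$. We may also replace $n$ by a Poisson number of observations with mean $(1-\gamma/2)n^*$, which exceeds $n$ with probability tending to one.

Now the blocks form independent testing problems. In each, Lemma \ref{le:test} applies with
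$$
A\le(1-\gamma/2)(1+\gamma/4)L\le(1-\gamma/4)L .
$$
All signs are therefore found with probability at most $(1-N^{-1+\gamma/4-o(1)})^K$, which tends to zero.
\end{proof}

\section{Confidence Bands with Information on the Noise}

\subsection{Known Noise Law}
Assume $n\ge(1+\gamma)n^*$, where $\gamma\in(0,1]$, and discard observations so that $n=\lceil(1+\gamma)n^*\rceil$. Take $R$ from Lemma \ref{le:window}, applied with $\gamma/8$. In each window we run a tournament of robust tests, in the manner of \cite{B06}.

Fix a window, and define the translation-invariant metric
$$
\dd(a,b)\doteq\Big(\rho\int_{W_j}H(a-b)\Big)^{1/2}.
$$
Replace each observation with $x_k\notin W_j$ by a dummy symbol. Then $\dd(a,b)/\sqrt n$ is the Hellinger distance between the laws of one observation under regression functions $a$ and $b$.

Let $m\doteq\lceil L/\sqrt{\ln L}\rceil=o(L)$. By Lemma \ref{le:local}(i) and Cauchy's estimate on $|z-j|=m$, each $f\in\CF$ differs on $W_j$ from its Taylor polynomial of degree $m-1$ at $j$ by at most $4e^{4m}(R/m)^m$. This is smaller than any power of $1/N$. By A\ref{A2} and $\rho H(w)=O(L)$, the $\dd$-distance of the two is $o(1)$.

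Put $s_0\doteq\sqrt{(1+\gamma/2)L}$ and $r\doteq\delta\sqrt L$, where the constant $\delta>0$ is so small that $4r<s_0$ and
$$
(s_0-4r)^2\ge(1+\tfrac\gamma4)L,\qquad(s_0+4r)^2\le(1+\tfrac{3\gamma}4)L .
$$
Choose a maximal $r$-separated set of these Taylor polynomials, called the \emph{net}. For each pair $a,b$ in the net with $\dd(a,b)\ge s_0$, run the Le Cam--Birg\'e test between the Hellinger balls of radius $2r/\sqrt n$ around their laws. A net point is \emph{undefeated} if it wins all its tests. We accept $f\in\CF$ if, in every window, it is within $2r$ of an undefeated point. The band is the envelope of the accepted functions.

\begin{theorem}\label{th:known}
Assume A\ref{A0}--A\ref{A3} and $n\ge(1+\gamma)n^*$. The band above has width at most $w$ for large $N$, and its reliability tends to one.
\end{theorem}

\begin{proof}
Two undefeated points are at distance less than $s_0$. Hence, in every window, any two accepted functions satisfy
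$$
\rho\int_{W_j}H(f_1-f_2)\le(s_0+4r)^2\le(1-\gamma/8)\rho J(w).
$$
Lemma \ref{le:window} gives the width.

Next, we count the net points $b$ within distance $s\ge r$ of a net point $a$. Let $B$ be the set of polynomials $u$ of degree less than $m$ with $|u|\le4$ on $W_j$ and $\dd(u,0)\le2s$. It has finite, positive volume in $\RR^m$. By A\ref{A2}, for $\lambda\doteq c(r/s)^{2/p_0}\le1/4$ with a small $c$, we have $\dd(\lambda u,0)<r/2$ for $u\in B$. The sets $b-a+\lambda B$ are then disjoint subsets of $B$, so there are at most $\lambda^{-m}$ of them.

Fix a net point within $2r$ of $f_*$. Grouping its opponents by distance in the ranges $[2^is_0,2^{i+1}s_0)$, we see that it is defeated with probability at most
$$
\sum_{i\ge0}\exp\big(C(i+1)m-4^i(1+\gamma/4)L\big)=o(1/N).
$$
There are at most $N$ windows, so $f_*$ is accepted with probability tending to one, uniformly over $\CF$.
\end{proof}

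\subsection{Known Noise Bound}
Algorithm II of \cite{CH22} accepts any simultaneous intervals for the values $f_*(x_k)$, see \cite[Remark 4]{CH22}. If $|\varepsilon_k|\le\sigma$, we can supply $[y_k-\sigma,y_k+\sigma]$ at \emph{all} $n$ inputs. Its two convex programs then compute the envelope of
\begin{equation}\label{eq:feas}
\big\{f\in\CB:\|f\|_2^2\le\tau N,\ |y_k-f(x_k)|\le\sigma\text{ for all }k\big\},
\end{equation}
where $\tau\le(1+2\sigma)^2+\delta_0+o(1)$ is the norm bound of \cite[Lemma 2]{CH22} for a fixed risk $\alpha$. This band has reliability at least $1-\alpha$ and uses nothing about the noise except $\sigma$.

\begin{theorem}\label{th:bounded}
Assume A\ref{A0}, A\ref{A1}, A\ref{A3} and $w\to0$. Let $\varphi$ vanish outside $[-\sigma,\sigma]$, let $\sqrt\varphi$ be Lipschitz on this interval, and let $\varphi(\sigma)>0$. Then A\ref{A2} holds and
$$
n^*\sim\frac{\CC_1\,N\ln N}{\varphi(\sigma)\,w}.
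$$
If $n\ge(1+\gamma)n^*$ for a fixed $\gamma\in(0,1]$, the envelope of \eqref{eq:feas} has width at most $w$ with probability tending to one, uniformly over $f_*\in\CF$.
\end{theorem}

\begin{proof}
We have $H(t)=\varphi(\sigma)|t|+O(t^2)$, so Corollary \ref{co:p} gives $n^*$. Call $g=f-f_*$ \emph{feasible} if $f$ is in \eqref{eq:feas}. Then $\|g\|_\infty\le C\sqrt N$ and
\begin{equation}\label{eq:tube}
-\sigma+g(x_k)\le\varepsilon_k\le\sigma+g(x_k)\quad\text{for all }k .
\end{equation}

We start with a rough bound. Suppose a feasible $g$ exceeds $Kw$ in modulus on $\CD_{1/4}$, where $K\ge1$ is a constant. By Lemma \ref{le:local}, $g$ has constant sign and $|g|\ge Kw/2$ on a cell of a fixed grid in $[0,N]$, whose mesh does not depend on $N$ or $K$. By \eqref{eq:tube}, the noises in this cell avoid an interval of length $Kw/2$ at one end of $[-\sigma,\sigma]$. The probability that such a cell exists is at most $CN\exp(-cK\rho w)$. Since $\rho w\ge cL$, this is $o(1)$ for a large $K$. We may thus assume that $|g|\le Kw$ on $\CD_{1/4}$ for all feasible $g$.

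Take $R$ from Lemma \ref{le:window}, applied with $\gamma/8$. For feasible $g_1,g_2$, put
$$
u_\pm\doteq\max(\pm g_1,\pm g_2,0)/w,
$$
so that $|g_1-g_2|\le w(u_++u_-)$. On each window, $u_\pm$ are bounded by $K$ and, by Lemma \ref{le:local}(i), are $CK$-Lipschitz. Given $\delta>0$, there are therefore step functions $\theta_\pm\ge0$ with $u_\pm-\delta\le\theta_\pm\le u_\pm$, which belong, up to translation, to a finite family independent of $N$. By \eqref{eq:tube}, no observation in the window has
$$
\varepsilon_k<-\sigma+w\theta_+(x_k)\quad\text{or}\quad\varepsilon_k>\sigma-w\theta_-(x_k).
$$
For a given window and pair $\theta_\pm$, this has probability at most
$$
\exp\Big(-(1-o(1))\,\rho\,\varphi(\sigma)\,w\int_{W_j}(\theta_++\theta_-)\Big),
$$
which is $o(1/N)$ if the integral is at least $1/((1+\gamma/2)\CC_1)$. By a union bound, with probability tending to one, all feasible pairs and all windows satisfy
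$$
\frac1w\int_{W_j}|g_1-g_2|\le\frac1{(1+\gamma/2)\CC_1}+4R\delta .
$$
For small $\delta$ and large $N$, this gives $\int_{W_j}H(g_1-g_2)\le(1-\gamma/8)J(w)$. Lemma \ref{le:window} completes the proof.
\end{proof}

\section{Confidence Bands with Unknown Noise}
We now ask for a band that knows nothing about $\varphi$ and is reliable for every $n$ and $N$ under the following condition alone:

\smallskip
\noindent\textbf{(S)} \emph{Given the inputs, the noises are independent and symmetric about zero.}
\smallskip

Under (S), a candidate $f$ can be tested only through the signs of its residuals, as in the Sign-Perturbed Sums method \cite{CCW15}. For uniform noise, however, much of the information lies in their absolute values. The idea is to let the absolute values decide how the risk is shared among the windows.

\subsection{Sign-Averaged Statistics}
Let $S(f)\ge0$ be a function of the candidate and the data. Let $\bar S(f)$ be its average over the $2^n$ samples in which $y_k$ is replaced by $f(x_k)\pm(y_k-f(x_k))$. Under (S), Markov's inequality, applied conditionally on all $x_k$ and $|\varepsilon_k|$, gives
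\begin{equation}\label{eq:markov}
\BP\big(S(f_*)>\bar S(f_*)/\beta\big)\le\beta\qquad\text{for all }\beta>0 .
\end{equation}
This normalization is known from e-value tests of group invariance \cite{Ko23}.

Our statistics are indexed by \emph{settings} $(V,R,\Theta,\gamma)$. Here, $V$ is an even, convex function such that $q\doteq e^{-V}$ is integrable, $R$ is a positive integer, $\Theta$ is a finite set of functions from $[-R,R]$ to $[-1,1]$, and $\gamma>0$ is rational. All these functions are piecewise linear, with finitely many pieces and rational coefficients. So the settings can be enumerated once and for all.

Given a setting, define $H_V$ like $H$, with $q$ in place of $\varphi$. Let $\Theta_j$ be $\Theta$ translated to $W_j$. For functions $a,b$ on $W_j$, put
\begin{align*}
P_j(a)&\doteq\prod_{k:\,x_k\in W_j}q(y_k-a(x_k)),\\
A_j(a,b)&\doteq\rho\int_{W_j}H_V(a-b).
\end{align*}
The two local statistics of a candidate $f$ are
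\begin{align}
T_j(f)&\doteq\sum_{b\in\Theta_j}e^{A_j(f,b)}\sqrt{P_j(b)/P_j(f)},\label{eq:T}\\
U_j(f)&\doteq\mathbb I\Big(\max_{b\in\Theta_j}P_j(b)>N^\gamma P_j(f)\Big).\label{eq:U}
\end{align}
Table \ref{tab} gives the construction. It is not meant to be computationally efficient.

\begin{table}[t]
\centering
\caption{Distribution-free confidence band}\label{tab}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|cp{6.6cm}|}
\hline
\emph{Input:}&The sample, $N$, $\delta_0$ and the risk $\alpha\in(0,1)$.\\
\hline
1.&For the $i$th setting, $i\ge1$, put $\beta_i\doteq2^{-i-1}\alpha$ and form \eqref{eq:T}, \eqref{eq:U} and their sign averages $\bar T_j$, $\bar U_j$.\\
2.&Accept $f\in\CF$ if, for every $i$, both\\
&(a) $\ \beta_i\sum_jT_j(f)\le\sum_j\bar T_j(f)$,\\
&(b) $\ \beta_i\sum_j\bar T_j(f)U_j(f)\le\sum_j\bar T_j(f)\bar U_j(f)$.\\
3.&Return the envelope of the accepted functions.\\
\hline
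\end{tabular}
\end{table}

\subsection{Reliability and Width}
\begin{theorem}\label{th:free}
(i) Under A\ref{A0} and (S), the band of Table \ref{tab} has reliability at least $1-\alpha$ for all $n$ and $N$.

(ii) Assume A\ref{A0} and A\ref{A1} with any log-concave $\varphi$. Let $w\in(0,2)$ be fixed, $N\to\infty$, and $n/n^*\to\kappa\in(1,\infty)$. Then this band has width at most $w$ with probability tending to one, uniformly over $f_*\in\CF$.
\end{theorem}

\begin{proof}
Since $\bar T_j$ is unaffected by sign changes, both (a) and (b) have the form $\beta_iS\le\bar S$. So (i) follows from \eqref{eq:markov} and $2\sum_i\beta_i=\alpha$. For (ii), we use only one setting, chosen independently of $N$, so that its $\beta_i$ is a constant.

\emph{Choice of the setting.} Take a rational $\gamma>0$ with $1+8\gamma<(1-\gamma)\kappa$, and take $R$ from Lemma \ref{le:window}. As $\rho=O(L)$, there is $\delta\in(0,1)$ with $6R\rho\sqrt\delta\le\gamma L$ for large $N$. The convex function $-\ln\varphi$ is almost everywhere the increasing limit of maxima of finitely many rational affine minorants, which can be taken in symmetric pairs. So we can choose $V$ with $q\ge\varphi$ and $\int q\le1+\delta$. Then $\|\sqrt q-\sqrt\varphi\|_2^2\le\delta$, whence
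\begin{gather}
H(t)\le H_V(t)+3\sqrt\delta,\label{eq:HV}\\
\int\sqrt{q(u)q(u-t)}\,\mathrm du\le1+\delta-H_V(t).\label{eq:aff}
\end{gather}
Write $q_k(a)\doteq q(y_k-a(x_k))$, and define
\begin{multline*}
M_j(a,b)\doteq e^{A_j(a,b)}\\
\times\prod_{k:\,x_k\in W_j}\sqrt{q_k(a)}\;\frac{\sqrt{q_k(b)}+\sqrt{q_k(2a-b)}}2 .
\end{multline*}
Since $q$ is even, averaging \eqref{eq:T} over the signs gives
\begin{equation}\label{eq:Tbar}
\bar T_j(f)=\sum_{b\in\Theta_j}M_j(f,b)/P_j(f).
\end{equation}

By Chernoff's bound, with probability tending to one, every window contains at most $CL$ inputs. We work on this event. The function $V$ is Lipschitz and $H_V$ is uniformly continuous. By Lemma \ref{le:local}(i), the members of $\CF$ are uniformly Lipschitz on the windows. Hence we can choose $\Theta$, independent of $N$, to be so fine in the supremum norm that the following holds. Each $f\in\CF$ has an approximant $f^j\in\Theta_j$, and replacing an argument $f$ by $f^j$ changes $\ln P_j$, $A_j$ and $\ln M_j$ by at most $\gamma L$.

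\emph{An event that does not involve the candidate.} Fix $a,b\in\Theta_j$. Given $x_k=x\in W_j$, the $k$th factor of $M_j(a,b)/P_j(f_*)$ has expectation at most $1+\delta-H_V(a(x)-b(x))$, by $\varphi\le q$ and \eqref{eq:aff}. Therefore,
\begin{align*}
\BE\Big[\frac{M_j(a,b)}{P_j(f_*)}\Big]&\le e^{A_j(a,b)}\Big(1+\frac{2R\rho\delta-A_j(a,b)}n\Big)^n\\
&\le e^{2R\rho\delta}\le N^\gamma .
\end{align*}
So, with probability at least $1-|\Theta|^2N^{-\gamma}$,
\begin{equation}\label{eq:event}
\sum_j\sum_{a,b\in\Theta_j}M_j(a,b)/P_j(f_*)\le N^{1+2\gamma}.
\end{equation}
We assume this too. The rest of the proof is deterministic.

\emph{Consequences of acceptance.} Let $f$ be accepted, with residuals $e_k$, and let $b\in\Theta_j$ and $t_k\doteq b(x_k)-f(x_k)$. Under random signs, $\ln(P_j(b)/P_j(f))$ is a sum of at most $CL$ independent, uniformly bounded terms. By convexity, their means satisfy
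$$
V(e_k)-\tfrac12\big(V(e_k-t_k)+V(e_k+t_k)\big)\le0 .
$$
Hoeffding's inequality gives $\bar U_j(f)\le|\Theta|N^{-c}$. By (b), for large $N$, the windows with $U_j(f)=1$ thus contribute at most half of $\sum_j\bar T_j(f)$. In each of the other windows,
$$
P_j(f_*)\le N^\gamma P_j(f_*^j)\le N^{2\gamma}P_j(f),
$$
so \eqref{eq:Tbar} gives $\bar T_j(f)\le N^{3\gamma}\sum_bM_j(f^j,b)/P_j(f_*)$. Using \eqref{eq:event}, we get $\sum_j\bar T_j(f)\le2N^{1+5\gamma}$. Now (a) yields
\begin{equation}\label{eq:Tbound}
T_j(f)\le CN^{1+5\gamma}\quad\text{for every window}.
\end{equation}

\emph{The width.} Let $f_1,f_2$ be accepted. Keeping only the term $b=f_2^j$ in \eqref{eq:T} shows that
$$
T_j(f_1)\ge N^{-2\gamma}e^{A_j(f_1,f_2)}\sqrt{P_j(f_2)/P_j(f_1)} .
$$
Multiply this by the same inequality with $f_1$ and $f_2$ exchanged. The likelihood ratios cancel, and \eqref{eq:Tbound} gives $A_j(f_1,f_2)\le(1+7\gamma)L+C$. By \eqref{eq:HV} and $\rho J(w)\sim\kappa L$, for large $N$,
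$$
\rho\int_{W_j}H(f_1-f_2)\le(1+8\gamma)L+C\le(1-\gamma)\rho J(w).
$$
Lemma \ref{le:window} shows that $|f_1-f_2|<w$ on $\CD_1$.
\end{proof}

\section{Confidence Bands at the Endpoints}
The threshold $n^*$ does not depend on the risk. This fails if the width is measured up to the endpoints, because the energy allowed outside $[0,N]$ lets a function oscillate there about $L$ times faster than its bandwidth suggests. Call a band \emph{$\alpha$-successful} if, for every $f_*\in\CF$, with probability at least $1-\alpha$ it covers $f_*$ and has intervals of length at most $w$ on all of $[0,N]$.

\begin{theorem}\label{th:edge}
Assume A\ref{A0}--A\ref{A2} and fix $w\in(0,1]$. There are $c,C>0$, depending only on $w$ and $\varphi$, such that for each $\alpha\in(0,1/16]$ and all large $N$, the least sample size allowing an $\alpha$-successful band lies between $c\ln(1/\alpha)N\ln N$ and $C\ln(1/\alpha)N\ln N$.
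\end{theorem}

\begin{proof}
For the lower bound, fix an integer $\nu>2/p_0$, put $a\doteq L/(4\pi)$, and let
$$
u(x)\doteq\Big(\frac{\sin\omega(x)}{\omega(x)}\Big)^\nu,\qquad\omega(x)\doteq\frac\pi\nu\sqrt{x(x+2a)} .
$$
Then $u\in\CB$, $u(0)=1$, and $u$ is symmetric about $-a$. We have $|u|\le e^{\pi a}=N^{1/4}$ on $[-2a,0]$, and $|u|\le\min(1,\omega^{-\nu})$ on $[0,\infty)$. Thus $\pm wu\in\CF$ for large $N$. Since $\omega(x)\ge c\sqrt{Lx}$, A\ref{A2} gives $\int_0^NH(2wu)\le C/L$. The laws of the sample under $wu$ and $-wu$ therefore have affinity at least $\exp(-Cn/(NL))$. An $\alpha$-successful band separates these laws with errors at most $\alpha$. The sum of the errors of a test is at least half the squared affinity, so $\exp(-2Cn/(NL))\le4\alpha\le\sqrt\alpha$, as required.

For the upper bound, let $f\in\CF$ and $F(\zeta)\doteq f(L\cosh\zeta-L)$. In the strip $0<\im\zeta<\pi$, the function
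$$
\ln|F(\zeta)|-\pi L\cosh(\re\zeta)\sin(\im\zeta)
$$
is subharmonic and at most $L$. It is nonpositive at the real points with $L\cosh\zeta-L\le N$. Let $\zeta_0\ge0$ correspond to a point $x\in[0,N/2]$. The rest of the boundary is at distance at least $1/2$ from $\zeta_0$, so its harmonic measure near $\zeta_0$ is $O(\im\zeta)$. Hence $|F|\le C$ on the disk around $\zeta_0$ of radius $1/(L\cosh\zeta_0)$, and $|F'(\zeta_0)|\le CL\cosh\zeta_0$. In other words, on $[0,N/2]$, $f$ is $C$-Lipschitz in the variable $s=L\sinh\zeta=\sqrt{x(x+2L)}$.

Split $[0,N/2]$ into $O(N)$ cells of equal, small $s$-length, so that every $f\in\CF$ varies by at most $w/4$ on each cell. The $i$th cell has $x$-length at least $c\min(i/L,1)$. Split $[N/2,N]$ symmetrically. On each cell, report $[\hat\theta-w/2,\hat\theta+w/2]$, where $\hat\theta$ solves $\sum\arctan(y_k-\hat\theta)=0$, the sum being over the inputs in the cell. Coverage on the cell can fail only if $\sum\arctan(\pm\varepsilon_k-w/4)\ge0$ for one of the two signs; this includes the case of an empty cell. The terms are bounded and, by symmetry, have negative means. By Chernoff's bound, the total failure probability is at most
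$$
4\sum_{i\le CN}\exp\Big(-c\,\frac n{NL}\min(i,L)\Big),
$$
which is below $\alpha$ if $n\ge C\ln(1/\alpha)NL$ and $N$ is large.
\end{proof}

\section{Examples}
For \emph{uniform} noise on $[-\sigma,\sigma]$, we have $H(t)=\min(|t|/(2\sigma),1)$. If $\sigma\ge1$, then $J(w)=w/(2\sigma\CC_1)$ for every $w\in(0,2)$, because $\|g\|_\infty\le\CC_1\|g\|_1$ makes the constraint $|g|\le2$ inactive. Thus
$$
n^*=2\,\CC_1\,\sigma N\ln N/w .
$$
For $\sigma<1$, the same holds asymptotically as $w\to0$.

For \emph{Gaussian} noise with standard deviation $\sigma$, and for \emph{Laplace} noise with scale $\sigma$, we have $H(t)\sim t^2/(8\sigma^2)$. Hence $n^*\sim8\sigma^2N\ln N/w^2$ as $w\to0$. These three laws, the ones named in \cite{CH22}, are log-concave. So, at each fixed $w$, the band of Table \ref{tab} attains the threshold of all three without being told which is present.

For the \emph{symmetric beta} density proportional to $(1-u^2)^{p-1}$ on $(-1,1)$, where $0<p<2$, we have $H(t)\sim h_p|t|^p$ with a constant $h_p>0$ \cite[Chs.~V--VI]{IH81}. Hence $n^*\sim\CC_pN\ln N/(h_pw^p)$, and every point evaluation constant with $p\le2$ determines a sample size. The case $p=1/2$ describes a sinusoidal disturbance observed at random phases.

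\section{Conclusions}
The sample size needed for a confidence band of given width around a band-limited function was determined, with its leading constant, for regular and irregular symmetric noises. At fixed widths and for log-concave noises, finite-sample validity under all symmetric noises was shown to cost nothing to first order. We have not settled whether this remains true without log-concavity or for polynomially small widths. The leading constant in Theorem \ref{th:edge} and an efficient version of the distribution-free band are also left open.

\end{document}
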